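\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\IK}{\mathcal{IK}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\p}{\bm{p}}
\newcommand{\wsup}{\stackrel{w}{\preccurlyeq}}

\begin{document}
\title{Short proofs of ordering results for finite mixtures of inverted-Kumaraswamy distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhakta, Kundu, Kayal and Alizadeh stated twelve theorems comparing two finite mixtures of inverted-Kumaraswamy distributions. We derive eleven of them, under the same or weaker hypotheses, from two elementary arguments. The nine theorems on the usual stochastic order, in which one or two parameter vectors vary under majorization conditions, follow from one inequality proved by Abel summation. The theorems on the reversed hazard rate and likelihood ratio orders, in which the shape parameters of the two mixtures lie in separated ranges, follow by writing a ratio of component densities as a product of three increasing functions. The remaining theorem, on the ageing faster order, is false as stated, and we give a two-component counterexample.
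\end{abstract}

\noindent\textbf{Keywords:} finite mixtures; stochastic orders; majorization; Abel summation.\\
\textbf{Mathematics Subject Classification:} 60E15, 90B25.

\section{Introduction}

A finite mixture model (FMM) describes the lifetime of an item drawn at random from several subpopulations, such as production batches of unequal quality. A basic question in reliability is how this lifetime responds to changes in the mixing proportions and in the parameters of the subpopulations.

Many authors have studied this question through stochastic orders. \citet{AZ} compared FMMs with ordered components. \citet{HF} used chain majorization for proportional hazards, proportional reversed hazards and accelerated lifetime components. \citet{NT} obtained further comparisons under majorization, and \citet{BMKB} treated general parametric families. \citet{BKKA}, cited below as BKKA, considered inverted-Kumaraswamy components. More recently, \citet{BGSK} studied exponentiated location-scale components.

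The inverted-Kumaraswamy distribution $\IK(\alpha,\beta)$ of \citet{AEA} has shape parameters $\alpha,\beta>0$. Its distribution function and density can be written as
\begin{equation}\label{eq:IK}
F(x;\alpha,\beta)=\bigl(1-(1+x)^{-\alpha}\bigr)^{\beta},\qquad
f(x;\alpha,\beta)=\frac{\alpha\beta\,F(x;\alpha,\beta)}{(1+x)\bigl((1+x)^{\alpha}-1\bigr)},\qquad x>0.
\end{equation}

The aim of this paper is to simplify the proofs of the results of BKKA. They do not single out one of their twelve theorems as the main one, so we treat all twelve. The correspondence is as follows, with the numbering of their arXiv version.
\begin{center}
\begin{tabular}{lll}
\hline
Theorems of BKKA & Order & Present paper\\
\hline
3.1, 3.2 & usual stochastic & Theorem \ref{thm:one}\\
3.3 & usual stochastic & Theorem \ref{thm:two}(i)\\
3.4--3.9 & usual stochastic & Corollary \ref{cor:chain}\\
3.10 & ageing faster & false, by Counterexample \ref{cex:age}\\
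3.11, 3.12 & reversed hazard rate, likelihood ratio & Corollary \ref{cor:lr}\\
\hline
\end{tabular}
\end{center}

For the usual stochastic order, BKKA use differential criteria for Schur-convexity and for chain majorization of $2\times2$ matrices, and refer to another paper for the passage to $n$ components. We replace all of this by one inequality, proved directly for every $n$. For the reversed hazard rate and likelihood ratio orders, they differentiate two ratios of mixtures and arrive at double sums whose signs are asserted. We obtain both orders from one factorization, without differentiating a density. Our proofs use no theorem from the theory of majorization or of stochastic orders.

The closest later work known to us is \citet{BGSK}. It applies here because $\log(1+X)$ has an exponentiated exponential distribution when $X\sim\IK(\alpha,\beta)$. Their Theorem 3.2 gives the reversed hazard rate part of our Theorem \ref{thm:three}, and their Theorem 3.3 gives the likelihood ratio part when all components share one $\alpha$. Both are proved by differentiation and expansion into double sums. Their Theorem 3.4, proved through Schur-convexity, gives our Theorem \ref{thm:two}(ii) under ordinary majorization when proportions and parameters are oppositely ordered in both mixtures.

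Our tools are classical. Combining a linear bound for a convex function with Abel summation is a standard way to prove weighted majorization inequalities; see \citet{Fuchs} and \citet{NP}. The passage from pairwise likelihood ratio comparisons to mixtures is also known \citep[Section 1.C]{SS}, and comparisons within a parametric family can alternatively be made through its score function \citep{Derbazi}. Our contribution is the reduction of the eleven theorems to Lemmas \ref{lem:abel} and \ref{lem:ratio}, together with the counterexample to the twelfth.

Section \ref{sec:pre} fixes the definitions. Section \ref{sec:res} gives the results for heterogeneity in one, two and three parameters, and Section \ref{sec:con} concludes. The main proofs are in the Appendix. The words ``increasing'' and ``decreasing'' are used in the weak sense.

\section{Definitions and prerequisites}\label{sec:pre}

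Let $U$ and $V$ be lifetimes with positive continuous densities $f_U,f_V$ on $(0,\infty)$, distribution functions $F_U,F_V$, and reversed hazard rates $\tilde r_U=f_U/F_U$, $\tilde r_V=f_V/F_V$.

\begin{definition}
We write
\begin{itemize}
\item[(i)] $U\le_{st}V$ (usual stochastic order) if $F_V\le F_U$;
\item[(ii)] $U\le_{rh}V$ (reversed hazard rate order) if $\tilde r_U\le\tilde r_V$, that is, if $F_V/F_U$ is increasing;
\item[(iii)] $U\le_{lr}V$ (likelihood ratio order) if $f_V/f_U$ is increasing;
\item[(iv)] $U\le_{R-rh}V$ (ageing faster order) if $\tilde r_U/\tilde r_V$ is decreasing.
\end{itemize}
\end{definition}

Recall that
\begin{equation}\label{eq:imp}
U\le_{lr}V\ \Rightarrow\ U\le_{rh}V\ \Rightarrow\ U\le_{st}V.
\end{equation}
Indeed, if $\rho=f_V/f_U$ is increasing, then $F_V(x)=\int_0^x\rho f_U\le\rho(x)F_U(x)$, which says that $\tilde r_U(x)\le\tilde r_V(x)$. If $F_V/F_U$ is increasing, it is at most its limit $1$.

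For $\bm a\in\mathbb R^n$, let $S_k(\bm a)$ be the sum of the $k$ smallest entries of $\bm a$, with $S_0=0$.

\begin{definition}[see \citealp{MOA}]
Let $\bm a,\bm b\in\mathbb R^n$, and let $P,Q$ be matrices with $n$ columns. We write
\begin{itemize}
\item[(i)] $\bm b\wsup\bm a$ (weak supermajorization) if $S_k(\bm b)\ge S_k(\bm a)$ for $k=1,\dots,n$;
\item[(ii)] $\bm b\preccurlyeq_w\bm a$ (weak submajorization) if, for $k=1,\dots,n$, the sum of the $k$ largest entries of $\bm b$ is at most the corresponding sum for $\bm a$;
\item[(iii)] $P\gg Q$ (chain majorization) if $Q=PT_1\cdots T_m$, where each factor is a $T$-transform $\omega I+(1-\omega)\Pi$, with $0\le\omega\le1$ and $\Pi$ the matrix of a transposition.
\end{itemize}
\end{definition}

For vectors with equal sums, (i) and (ii) are equivalent, by passing to the complementary entries, and the relation is then called majorization. In particular, they are equivalent for probability vectors.

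Finally, we write $(\p,\bm a)\in\mathcal L_n$ if $\p,\bm a\in(0,\infty)^n$ are oppositely ordered, that is, $(p_i-p_j)(a_i-a_j)\le0$ for all $i,j$. This condition is symmetric in $\p$ and $\bm a$.

\section{The model and the ordering results}\label{sec:res}

Let $\al,\be\in(0,\infty)^n$, and let $\p$ be a probability vector with $n$ positive entries. Denote by $R(\al,\be;\p)$ a random variable with distribution function
\[
\sum_{i=1}^n p_i\,F(x;\alpha_i,\beta_i),\qquad x>0.
\]
A scalar in place of $\al$ or $\be$ means that all components share that value. Starred symbols denote the parameters of a second mixture of the same kind.

\subsection{Orderings under heterogeneity in one parameter}

The following inequality gives every comparison in this subsection and the next.

\begin{lemma}\label{lem:abel}
Let $g:(0,\infty)\to[0,\infty)$ be decreasing and differentiable. Let $\p,\bm q$ be probability vectors and $\bm a,\bm b\in(0,\infty)^n$, with $(\p,\bm a)\in\mathcal L_n$, $\bm q\wsup\p$ and $\bm b\wsup\bm a$. If $g$ is convex, or if $\bm b=\bm a$, then
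\[
\sum_{i=1}^n q_i\,g(b_i)\le\sum_{i=1}^n p_i\,g(a_i).
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

We first let only the mixing proportions vary.

\begin{theorem}\label{thm:one}
Suppose that $\p^*\wsup\p$, or equivalently $\p^*\preccurlyeq_w\p$.
\begin{itemize}
\item[(i)] If $(\p,\al)\in\mathcal L_n$ and $\beta>0$, then $R(\al,\beta;\p^*)\le_{st}R(\al,\beta;\p)$.
\item[(ii)] If $(\p,\be)\in\mathcal L_n$ and $\alpha>0$, then $R(\alpha,\be;\p^*)\ge_{st}R(\alpha,\be;\p)$.
\end{itemize}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

These are Theorems 3.1 and 3.2 of BKKA, without their $\mathcal L_n$ condition on the second mixture. Their Theorem 3.3, in which only $\al$ varies, is contained in the case $\p^*=\p$ of Theorem \ref{thm:two}(i) below.

\subsection{Orderings under heterogeneity in two parameters}

Now the mixing proportions and one vector of shape parameters may both vary.

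\begin{theorem}\label{thm:two}
Suppose that $\p^*\wsup\p$.
\begin{itemize}
\item[(i)] If $(\p,\al)\in\mathcal L_n$, $\al^*\wsup\al$ and $0<\beta\le1$, then $R(\al^*,\beta;\p^*)\le_{st}R(\al,\beta;\p)$.
\item[(ii)] If $(\p,\be)\in\mathcal L_n$, $\be^*\wsup\be$ and $\alpha>0$, then $R(\alpha,\be^*;\p^*)\ge_{st}R(\alpha,\be;\p)$.
\end{itemize}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{corollary}\label{cor:chain}
For $(\p,\al)\in\mathcal L_n$ and $0<\beta\le1$,
\[
\begin{pmatrix}\p\\ \al\end{pmatrix}\gg\begin{pmatrix}\p^*\\ \al^*\end{pmatrix}
\ \Rightarrow\ R(\al^*,\beta;\p^*)\le_{st}R(\al,\beta;\p).
\]
For $(\p,\be)\in\mathcal L_n$ and $\alpha>0$,
\[
\begin{pmatrix}\p\\ \be\end{pmatrix}\gg\begin{pmatrix}\p^*\\ \be^*\end{pmatrix}
\ \Rightarrow\ R(\alpha,\be^*;\p^*)\ge_{st}R(\alpha,\be;\p).
\]
\end{corollary}
\begin{proof}
Any $k$ entries of a row $\bm a$, or of $\bm a\Pi$, sum to at least $S_k(\bm a)$. The same is then true of $\bm aT=\omega\bm a+(1-\omega)\bm a\Pi$, so $\bm aT\wsup\bm a$. By transitivity, each starred row is weakly supermajorized by the corresponding unstarred row, and Theorem \ref{thm:two} applies.
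\end{proof}

The first implication contains Theorems 3.4--3.6 of BKKA, and the second contains their Theorems 3.7--3.9. Their Theorems 3.6 and 3.9 require the intermediate matrices of the chain to lie in $\mathcal L_n$; this is not needed. The restriction $\beta\le1$, on the other hand, cannot be relaxed.

\begin{counterexample}
Let $\beta>1$, $\p=\p^*=(\frac12,\frac12)$, $\al=(1,3)$ and $\al^*=(2,2)$. All the other hypotheses of Theorem \ref{thm:two}(i) and of the first implication above hold. Since $F(x;\alpha,\beta)\sim(\alpha x)^\beta$ as $x\to0$, the ratio of the unstarred to the starred distribution function tends to $(1+3^\beta)/2^{\beta+1}>1$. Hence the conclusion fails.
\end{counterexample}

Theorem 3.10 of BKKA asserts that $R(\alpha,\be;\p)\le_{R-rh}R(\alpha,\be^*;\p^*)$ whenever
\begin{equation}\label{eq:gap}
\max_{i\ne j}|\beta_i-\beta_j|\le\min_{i\ne j}|\beta_i^*-\beta_j^*|.
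\end{equation}
The next counterexample disproves this assertion.

\begin{counterexample}\label{cex:age}
Take any $\alpha>0$, and let $\p=\p^*=(\frac12,\frac12)$, $\be=(1,2)$ and $\be^*=(1,3)$, so that \eqref{eq:gap} holds. The variable $u=1-(1+x)^{-\alpha}$ increases from $0$ to $1$, and the two distribution functions are $(u+u^2)/2$ and $(u+u^3)/2$. The ratio of their reversed hazard rates is
\[
\frac{(1+2u)(1+u^2)}{(1+u)(1+3u^2)}.
\]
It tends to $1$ as $u\to0$, equals $25/24$ at $u=1/3$, and tends to $3/4$ as $u\to1$. Thus the ageing faster order holds in neither direction.
\end{counterexample}

The argument of BKKA requires each of their terms $\Delta_{i,j,k,l}(x)$ to be nonpositive. That term is a positive multiple of $(\beta_i-\beta_j)-(\beta_k^*-\beta_l^*)$, which changes sign when $i,j$ and $k,l$ are both interchanged.

\subsection{Orderings under heterogeneity in three parameters}

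We finally let all three vectors vary. We begin by comparing two single components.

\begin{lemma}\label{lem:ratio}
If $0<\alpha\le\alpha^*$ and $\beta\ge\beta^*>0$, then $f(x;\alpha,\beta)/f(x;\alpha^*,\beta^*)$ is increasing in $x>0$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{thm:three}
Suppose that
\begin{equation}\label{eq:sep}
\max_i\alpha_i\le\min_j\alpha_j^*\qquad\text{and}\qquad\min_i\beta_i\ge\max_j\beta_j^*.
\end{equation}
Then $R(\al^*,\be^*;\p^*)\le_{lr}R(\al,\be;\p)$ for all $\p$ and $\p^*$. The same comparison holds in the orders $\le_{rh}$ and $\le_{st}$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{corollary}\label{cor:lr}
The conclusions of Theorem \ref{thm:three} hold if $\max_i\alpha_i\le\min_j\alpha_j^*$ and $\min_i\alpha_i\beta_i\ge\max_j\alpha_j^*\beta_j^*$.
\end{corollary}
\begin{proof}
For all $i,j$ we have $\beta_i\ge(\alpha_j^*/\alpha_i)\beta_j^*\ge\beta_j^*$, so \eqref{eq:sep} holds.
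\end{proof}

The likelihood ratio statement of the corollary is Theorem 3.12 of BKKA. The reversed hazard rate statement, with the two mixtures interchanged, is their Theorem 3.11. Condition \eqref{eq:sep} is strictly weaker than theirs.

\begin{example}
Let $\al=(1,2)$, $\be=(3,4)$, $\al^*=(5,6)$ and $\be^*=(1,2)$. Then \eqref{eq:sep} holds, although $\min_i\alpha_i\beta_i=3<12=\max_j\alpha_j^*\beta_j^*$.
\end{example}

\begin{remark}\label{rem:nec}
Condition \eqref{eq:sep} is necessary if even $R(\al^*,\be^*;\p^*)\le_{st}R(\al,\be;\p)$ is to hold for all $\p$ and $\p^*$. Letting $p_i\to1$ and $p_j^*\to1$ gives $F(x;\alpha_i,\beta_i)\le F(x;\alpha_j^*,\beta_j^*)$ for all $x>0$. As $x\to0$ we have $F(x;\alpha,\beta)\sim(\alpha x)^\beta$, which forces $\beta_i\ge\beta_j^*$. As $x\to\infty$ we have $1-F(x;\alpha,\beta)\sim\beta x^{-\alpha}$, which forces $\alpha_i\le\alpha_j^*$.
\end{remark}

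\section{Concluding remarks}\label{sec:con}

The usual stochastic, reversed hazard rate and likelihood ratio comparisons of BKKA rest on two properties of a convex function: it lies above its tangents, and its chord slopes increase. The first, with Abel summation, gives the majorization results. The second gives the likelihood ratio order under \eqref{eq:sep}, which is the exact condition for that order to hold for all mixing proportions. Condition \eqref{eq:gap} does not imply the ageing faster order, and we have not attempted to characterize that order.

\appendix
\section{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{lem:abel}]
Since $(\p,\bm a)\in\mathcal L_n$, we can relabel the pairs $(p_i,a_i)$ so that $a_i$ increases and $p_i$ decreases. Separately, relabel the pairs $(q_i,b_i)$ so that $b_i$ increases. This changes neither sum, and it preserves the equality $\bm b=\bm a$ if that holds. For every $k$,
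\[
\sum_{i\le k}(p_i-q_i)=\sum_{i>k}(q_i-p_i)\ge S_{n-k}(\bm q)-S_{n-k}(\p)\ge0,
\qquad
\sum_{i\le k}(b_i-a_i)\ge0.
\]
Suppose that $g$ is convex. The tangent inequality $g(a_i)\ge g(b_i)+|g'(b_i)|(b_i-a_i)$ gives
\begin{equation}\label{eq:key}
\sum_i p_ig(a_i)-\sum_i q_ig(b_i)\ \ge\ \sum_i g(b_i)\,(p_i-q_i)+\sum_i p_i|g'(b_i)|\,(b_i-a_i).
\end{equation}
The sequences $g(b_i)$ and $p_i|g'(b_i)|$ are nonnegative and decreasing. So each sum on the right has the form $\sum_i c_id_i$, where $c_1\ge\dots\ge c_n\ge c_{n+1}:=0$ and the partial sums of the $d_i$ are nonnegative. By Abel summation,
\[
\sum_{i=1}^n c_id_i=\sum_{k=1}^n(c_k-c_{k+1})(d_1+\dots+d_k)\ge0.
\]
If $\bm b=\bm a$, then \eqref{eq:key} is an identity and its last sum vanishes, so convexity is not needed.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{thm:one} and \ref{thm:two}]
Fix $x>0$. For part (i) of both theorems, apply Lemma \ref{lem:abel} to $g(a)=1-(1-(1+x)^{-a})^\beta$, with $\bm q=\p^*$. The two sums are then the survival functions of the mixtures at $x$. The function $g$ is positive and decreasing. It is convex when $\beta\le1$, since $a\mapsto1-(1+x)^{-a}$ and $v\mapsto v^\beta$ are then both increasing and concave.

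For part (ii), apply the lemma to $g(b)=u^b$, where $u=1-(1+x)^{-\alpha}\in(0,1)$. This function is positive, decreasing and convex, and the two sums are the distribution functions of the mixtures at $x$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:ratio}]
Put $c=\alpha^*/\alpha\ge1$, and let $h(v)=(v^c-1)/(v-1)$ for $v>0$, $v\ne1$. This is the slope of the chord of the convex function $v^c$ between $1$ and $v$, so $h$ is positive and increasing. With $y=(1+x)^\alpha>1$, formula \eqref{eq:IK} gives
\begin{align*}
\frac{f(x;\alpha,\beta)}{f(x;\alpha^*,\beta^*)}
&=\frac{\alpha\beta}{\alpha^*\beta^*}\cdot\frac{y^c-1}{y-1}\cdot\frac{(1-y^{-1})^{\beta}}{(1-y^{-c})^{\beta^*}}\\
&=\frac{\alpha\beta}{\alpha^*\beta^*}\cdot h(y)\cdot h(1/y)^{-\beta^*}\cdot(1-1/y)^{\beta-\beta^*}.
\end{align*}
Each of the last three factors is positive and increasing in $y$, and hence in $x$.
\end{proof}

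\begin{proof}[\bf Proof of Theorem \ref{thm:three}]
Write $f_i=f(\cdot\,;\alpha_i,\beta_i)$ and $f_j^*=f(\cdot\,;\alpha_j^*,\beta_j^*)$. By \eqref{eq:sep} and Lemma \ref{lem:ratio}, every ratio $f_j^*/f_i$ is positive and decreasing. Therefore
\[
\frac{\sum_i p_if_i}{\sum_j p_j^*f_j^*}=\sum_i p_i\Bigl(\sum_j p_j^*\,\frac{f_j^*}{f_i}\Bigr)^{-1}
\]
is increasing, which is the likelihood ratio order. The other two orders follow from \eqref{eq:imp}.
\end{proof}

\end{document}
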